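# A PATHWISE PROOF OF THE GUARD BOUND FOR AUDITING STABLE MATCHINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching guard decides whether a given matching is stable, and its expected cost on stable instances is optimal up to logarithmic factors. We give a shorter proof of this theorem for the same algorithm. One random variable records how far the noise ever exceeds the confidence radii. Counting the undecided pairs then bounds the stopping time by an affine function of that variable. Termination, the high-probability bound, and the expectation bound all follow from this inequality. The constant is explicit, and the startup term loses its logarithmic factors. The same estimates show that a greedy schedule removes the factor log(2n) altogether.

**Keywords:** Stable matching; adaptive auditing; fixed-confidence learning; pathwise analysis.

## 1 INTRODUCTION

A matching is stable when no two agents would both leave their partners for each other (Gale & Shapley, 1962). With unknown utilities, an auditor must decide this from noisy observations of the matchings it deploys. Anonymous (n.d.), called *the source* below, introduces a guard algorithm for this task. Theorem 4.1 of the source, the guard guarantee named in its title, is the result we reprove.

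The delicate part is the expectation, which includes runs on which the confidence intervals fail. The source gives every pair a deadline and every edge a weight, and splits the schedule into early and late demands. It controls the late demands by a martingale maximal inequality and a dyadic tail estimate. Termination takes a further argument through the strong law.

We replace these arguments by two steps. First, the union bound already needed for correctness shows that a single noise variable $X$ has an exponential tail. Second, a deterministic count bounds the number of rounds in terms of $X$. The count applies whether or not the intervals cover the truth, so failed runs need no analysis of their own.

**Relation to prior work.** The model, the guard, its scheduler, the load inequality (5), and the lower-bound arguments come from the source, which contains the only earlier proof we know. Up to a change of scale, $X$ is the random confidence level of Jamieson & Jain (2018), taken jointly over all streams. Athanasopoulos et al. (2025) schedule eliminations by edge colouring and, on the confidence event, account for their cost one degree at a time. Our count has the same form, and its harmonic sum is familiar from Audibert et al. (2010). The change of measure is standard (Kaufmann et al., 2016). The greedy variant uses Racsmány's argument for dense open-shop schedules (see Bárány & Fiala, 1982). Our contribution is to reduce the guard analysis to one pathwise inequality, and to obtain the sharper bounds that follow.

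## 2 PRELIMINARY

Throughout, $n\ge2$, $0<\delta<1/2$, logarithms are natural, and $[z]_+=\max\{z,0\}$. A *line* is a row or column of an $n\times n$ array.

### 2.1 MARKET AND OBSERVATIONS

Label the agents so that the audited matching $M$ is the identity. Edge $(i,j)$ carries two utilities, $u_{ij}$ and $v_{ji}$. These $2n^2$ numbers are the coordinates $\theta_e$ of the instance $\theta$. A *pair* is an edge $p=(i,j)$ with $i\ne j$. Its *partner edges* are $(i,i)$ and $(j,j)$, and its gains are
$$g_p^A=u_{ij}-u_{ii},\qquad g_p^B=v_{ji}-v_{jj}.$$
A pair *blocks* if both gains are positive. The instance is *stable* if no pair blocks. All instances lie in the *strict audit domain*, where no gain is zero. Put
$$d_p=\big|\min\{g_p^A,g_p^B\}\big|,\qquad d_*=\min_p d_p,\qquad H=\max_{\text{lines}}\ \sum_{p\in\text{line}}d_p^{-2}.$$
On a stable instance, $d_p$ is the strongest rejection of $p$, as in the source.

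In each round the auditor deploys a perfect matching. It sees both utilities of every deployed edge, each with fresh independent $\mathcal N(0,1)$ noise. Let $N_{ij}$ count the deployments of $(i,j)$ so far, and let $\tau$ be the total number of rounds.

### 2.2 INFORMATION AND CONFIDENCE NOTATION

A correct answer is `stable` on a stable instance and any blocking pair otherwise. An auditor is *$\delta$-correct* if, on every instance, it halts with probability one and errs with probability at most $\delta$.

Let $\mathcal B_n$ be the set of doubly stochastic matrices. For $x\in\mathcal B_n$, write $x_e=x_{ij}$ for both coordinates $e$ on edge $(i,j)$. The characteristic time $T_{\rm mat}$ of a stable instance is defined by
$$I_x(\theta,\lambda)=\tfrac12\sum_e x_e(\theta_e-\lambda_e)^2,\qquad \frac1{T_{\rm mat}}=\max_{x\in\mathcal B_n}\ \inf_{\lambda\text{ unstable}}I_x(\theta,\lambda).\tag{1}$$
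The source takes the infimum over the closure, which gives the same value by continuity. We also use $\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}$ and
$$c=\frac{2\pi^2n^2}{3\delta},\qquad b(k)=\sqrt{\frac{2\log(ck^2)}{k}},\qquad L=\log\frac{8n^2}{\delta}+\log(1+d_*^{-2}).$$
Since $2\pi^2/3<8$ and $8n^2/\delta>64$,
$$L\ge\log c,\qquad L\ge\log(64/d_p^2)\ \text{ for every }p,\qquad L\ge4.\tag{2}$$

To *test* a pair, form an interval around each of its two empirical gains. The radius is $b(N)+b(N')$, where $N,N'$ are the current counts of the two edges in that gain. The test *confirms* the pair if both lower endpoints are positive. It *clears* the pair if some upper endpoint is negative. Otherwise the pair is *undecided*.

## 3 GUARDS AND THEIR COST

### 3.1 THE MATCHING GUARD

The following is Algorithm 2 of the source. Write $\ell(D)$ for the largest line sum of a matrix $D$.

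> **Algorithm 1** Matching guard
>
> Start with every pair active. In epoch $r=0,1,2,\dots$:
> 1. Call an edge *required* if it is an active pair or a partner edge of one. Let $D_{ij}=[2^r-N_{ij}]_+$ on required edges and $D_{ij}=0$ elsewhere.
> 2. Deploy $\ell(D)$ perfect matchings that together use each edge $(i,j)$ at least $D_{ij}$ times. Keep all observations.
> 3. Test every active pair. If one is confirmed, return it. Otherwise deactivate the cleared pairs, and return `stable` if no active pair is left.

Step 2 is possible by Kőnig's theorem: the edges of a bipartite multigraph of maximum degree $\ell$ split into $\ell$ matchings (Kőnig, 1916). Each of these extends to a perfect matching of the market. Our bounds hold for every way of carrying out this step.

**Theorem 3.1 (Guard cost).** *Algorithm 1 stops almost surely and is $\delta$-correct on the strict audit domain. On every stable instance,*
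$$\mathbb E_\theta\tau_{\rm guard}\le n+800\,T_{\rm mat}\log(2n)\,L,$$
*and $\tau_{\rm guard}$ itself obeys this bound with probability at least $1-\delta$. On the same instance, every $\delta$-correct auditor has*
$$\mathbb E_\theta\tau\ge\max\{(n-1)(1-2\delta),\ T_{\rm mat}\,\mathrm{kl}(1-\delta,\delta)\}.$$

The upper bound is at most $800(n+T_{\rm mat})\log(2n)L$. The theorem therefore contains Theorem 4.1 of the source, with $C=800$.

**Why one inequality suffices.** Appendix A proves that, on every instance,
$$\tau_{\rm guard}\le n+256\,H\log(2n)\,(3L+X),\qquad \mathbb P_\theta(X>s)\le\delta e^{-s}\quad(s\ge0).\tag{3}$$
Put $K=64(3L+X)$. A pair can outlast epoch $r$ only if $2^r\le Kd_p^{-2}$. Hence $j$ pairs in one line can outlast it only if $2^r\le KH/j$. An epoch pays for its fullest line, and summing $1/j$ produces $\log(2n)$. On stable instances $H\le T_{\rm mat}$. Appendix B proves the lower bounds.

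### 3.2 A GREEDY SCHEDULE

This variant is a by-product and is not used for Theorem 3.1.

> **Algorithm 2** Greedy guard
>
> Start with every pair active, and repeat:
> 1. Select an inclusion-maximal set $F$ of active pairs, no two of which share a line.
> 2. Deploy $M$, then deploy a perfect matching containing $F$.
> 3. Test the pairs of $F$, and return or deactivate as in Algorithm 1.

**Theorem 3.2 (Greedy guard cost).** *Algorithm 2 is $\delta$-correct. On a stable instance it uses at most $4n+800\,T_{\rm mat}L$ rounds, both in expectation and with probability at least $1-\delta$.*

**Why the logarithm disappears.** An active pair waits only while another pair in its row or column is being sampled. Its waiting time is therefore bounded by the work in two lines. Appendix C gives the proof.

## 4 DISCUSSION

**What has been removed?** Table 1 compares the two analyses of Algorithm 1. Here the only concentration inequality is the Gaussian tail bound at a fixed sample size.

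Table 1: Ingredients of the two upper-bound proofs.

| Claim | Source (Appendices B and C.2) | This paper |
|---|---|---|
| Correctness | Union bound | The same union bound, which also gives the tail of $X$ |
| Termination | Separate strong-law argument | $X<\infty$ in (3) |
| High-probability cost | Pair deadlines, edge weights, two ranges of epochs | One exchange of sums gives (3), then $X=0$ |
| Expected cost | Early/late split, maximal inequality, dyadic tail sum | $\mathbb EX\le\delta$ in (3) |
| Comparison with $T_{\rm mat}$ | Exact projection formula for the game | One alternative per pair in (1) |

**Why failed intervals are harmless.** Successive elimination for best arms can run forever after discarding the best arm (Balagopalan et al., 2025). The guard keeps sampling the partner edges of every active pair. A wrong removal therefore never prevents another pair from being decided.

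**Scope.** The simplification concerns the upper bound and termination. The lower bounds follow the source's reasoning and are proved in full for completeness. Inequality (3) also gives an exponential tail, and a finite expected cost on unstable instances, where we do not claim it is sharp. The source's tracking and design-certificate theorems are separate results and are not treated.

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. They invoke no result of the source and rely on no computation.

## AI USE STATEMENT

An AI system produced the proofs and the text. The proofs have not been formally verified.

## REFERENCES

Anonymous. The stable discriminant and adaptive guards for auditing stable matchings. Under review at ICLR 2027, n.d.

Andreas Athanasopoulos, Anne-Marie George, and Christos Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. In *AAMAS*, 2025. arXiv:2501.03018.

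Jean-Yves Audibert, Sébastien Bubeck, and Rémi Munos. Best arm identification in multi-armed bandits. In *COLT*, pp. 41–53, 2010.

Kapilan Balagopalan, Tuan Ngo Nguyen, Yao Zhao, and Kwang-Sung Jun. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. In *ICML*, 2025. arXiv:2411.01808.

Imre Bárány and Tibor Fiala. Nearly optimum solution of multimachine scheduling problems (in Hungarian). *Szigma*, 15:177–191, 1982.

David Gale and Lloyd S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

Kevin Jamieson and Lalit Jain. A bandit approach to multiple testing with false discovery control. arXiv:1809.02235, 2018.

Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

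Dénes Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen*, 77:453–465, 1916.

## A PROOF OF THE GUARD GUARANTEE

### A.1 ONE NOISE VARIABLE

Draw an infinite stream of observations for each coordinate before the run, and let the auditor read each stream in order. Let $\widehat\theta_{e,k}$ be the mean of the first $k$ entries of stream $e$. Define
$$X=\sup_{e,\ k\ge1}\Big[\tfrac k2(\widehat\theta_{e,k}-\theta_e)^2-\log(ck^2)\Big]_+,\qquad K=64(3L+X).$$
For $s\ge0$, the Gaussian tail bound and a union bound give
$$\mathbb P_\theta(X>s)\le 2n^2\sum_{k\ge1}\frac{2e^{-s}}{ck^2}=\delta e^{-s}.\tag{4}$$
Thus $X$ is almost surely finite, $\mathbb P_\theta(X=0)\ge1-\delta$, and $\mathbb E_\theta X\le\delta$.

**Lemma A.1 (Undecided pairs).** *Suppose a test leaves $p$ undecided when $p$ and both its partner edges have count at least $m\ge1$. Then $m\le Kd_p^{-2}$.*

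*Proof.* If $p$ does not block, one of its gains equals $-d_p$, and the upper endpoint for that gain is nonnegative. If $p$ blocks, both gains are at least $d_p$, and one lower endpoint is nonpositive. In either case, some endpoint is at distance at least $d_p$ from the gain it estimates.

This distance is at most the sum of two sample-mean errors and two radii. One of these four terms is therefore at least $d_p/4$. Let $k\ge m$ be its count. By the definition of $X$, every error and radius at count $k$ is at most $\sqrt{2(X+\log(ck^2))/k}$. Squaring and using (2) gives
$$kd_p^2\le32(X+L)+64\log k.$$
By $\log z\le z/2$ and (2),
$$\log k=\log\frac{kd_p^2}{64}+\log\frac{64}{d_p^2}\le\frac{kd_p^2}{128}+L.$$
Together these give $kd_p^2/2\le32X+96L$, that is, $kd_p^2\le K$. □

### A.2 COUNTING ROUNDS

*Proof of Theorem 3.1, guarantees for Algorithm 1.* Fix any instance and any streams with $X<\infty$. Let $m_r\le n-1$ be the largest number of active pairs in one line at the start of epoch $r+1$. Set $m_r=0$ if that epoch is not run.

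Each of these pairs was undecided in epoch $r$, with all three counts at least $2^r$. Summing Lemma A.1 over the line gives
$$m_r2^r\le KH.$$
In particular $m_r=0$ for large $r$, so the algorithm halts.

Epoch $0$ takes $n$ rounds. If epoch $r+1$ is run, its required edges were also required in epoch $r$, so each has demand at most $2^r$. A line contains at most $m_r$ active pairs and one diagonal edge, and $m_r\ge1$. The epoch therefore takes at most $(m_r+1)2^r\le2m_r2^r$ rounds. Distinct powers of two that are each at most $y$ sum to at most $2y$, so
$$\tau_{\rm guard}-n\ \le\ 2\sum_{r\ge0}m_r2^r\ =\ 2\sum_{j=1}^{n-1}\ \sum_{r:\,m_r\ge j}2^r\ \le\ 4KH\sum_{j=1}^{n-1}\frac1j\ \le\ 4KH\log(2n).$$
The last step uses $1/j\le\int_{j-1/2}^{j+1/2}dz/z$. This proves (3).

When $X=0$, every interval contains its gain. Confirmed pairs then block and cleared pairs do not, so the answer is correct. By (4), the algorithm is $\delta$-correct.

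Now let $\theta$ be stable. For $p=(i,j)$ and $\varepsilon>0$, obtain $\theta^{p,\varepsilon}$ by adding $d_p+\varepsilon$ to both $u_{ij}$ and $v_{ji}$. This makes both gains of $p$ positive and changes no other gain, so $\theta^{p,\varepsilon}$ is strict and unstable. For a maximizer $x$ in (1),
$$1/T_{\rm mat}\le I_x(\theta,\theta^{p,\varepsilon})=x_{ij}(d_p+\varepsilon)^2.$$
Let $\varepsilon\downarrow0$, divide by $d_p^2$, and sum over the pairs of a line. Every line of $x$ sums to one, so
$$H\le T_{\rm mat}.\tag{5}$$
Substitute (5) into (3). The event $X=0$ gives the high-probability bound. Taking expectations gives the expected bound, because $256(3L+\delta)\le800L$ by (2). □

## B PROOF OF THE LOWER BOUNDS

*Proof of Theorem 3.1, lower bounds.* Fix a $\delta$-correct auditor, a stable $\theta$, and an unstable $\lambda$. Let $S$ be the event that the answer is `stable`. Then $\mathbb P_\theta(S)\ge1-\delta$ and $\mathbb P_\lambda(S)\le\delta$. All counts below are taken at time $\tau$.

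Let $R$ be the log-likelihood ratio of $\theta$ against $\lambda$ for the whole run. An observation $y$ of coordinate $e$ contributes
$$(\theta_e-\lambda_e)(y-\theta_e)+\tfrac12(\theta_e-\lambda_e)^2\tag{6}$$
to $R$. For every nonnegative function $\Phi$ of the stopped transcript,
$$\mathbb E_\lambda\Phi=\mathbb E_\theta[\Phi e^{-R}].\tag{7}$$
Indeed, the auditor follows the same rule under both laws, so $e^{-R}$ is the density ratio on each event $\{\tau=t\}$. Summing over $t$ gives (7), since $\tau$ is almost surely finite under both laws.

*Startup term.* Take $\lambda=\theta^{p,\varepsilon}$. Then $R=0$ on $\{N_p=0\}$, and (7) gives
$$\mathbb P_\theta(S,\,N_p=0)=\mathbb P_\lambda(S,\,N_p=0)\le\delta.$$
Hence $\mathbb E_\theta N_p\ge\mathbb P_\theta(N_p\ge1)\ge1-2\delta$. The counts of the $n-1$ pairs in a row total at most $\tau$, which proves the first bound.

*Information term.* We may assume $\mathbb E_\theta\tau<\infty$, and this expectation is positive by the first bound. Every line of $N$ sums to $\tau$, so $x=\mathbb E_\theta N/\mathbb E_\theta\tau$ lies in $\mathcal B_n$.

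Under $\theta$, the first term of (6) has conditional mean zero and bounded conditional absolute mean. The expected number of observations is $2n\,\mathbb E_\theta\tau<\infty$. Fubini's theorem therefore gives
$$\mathbb E_\theta R=\mathbb E_\theta\tau\cdot I_x(\theta,\lambda).$$

Put $a=\log\frac{1-\delta}\delta>0$. Let $f=a$ on $S$ and $f=-a$ elsewhere. By Jensen's inequality and (7),
$$\exp(\mathbb E_\theta f-\mathbb E_\theta R)\le\mathbb E_\theta e^{f-R}=\mathbb E_\lambda e^f\le\delta e^a+(1-\delta)e^{-a}=1.$$
Consequently,
$$\mathbb E_\theta\tau\cdot I_x(\theta,\lambda)\ge\mathbb E_\theta f\ge(1-2\delta)a=\mathrm{kl}(1-\delta,\delta).$$
The matrix $x$ does not depend on $\lambda$. Taking the infimum over unstable $\lambda$ and applying (1) proves the second bound. □

## C PROOF FOR THE GREEDY SCHEDULE

*Proof of Theorem 3.2.* When a pair $q$ is tested for the $k$th time, it and its partner edges have count at least $k$. By Lemma A.1, $q$ is therefore selected at most $1+Kd_q^{-2}$ times.

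Suppose iteration $t$ is run, and let $p$ be active at its start. Then $p$ was active at the start of each of the first $t$ iterations. By maximality, each of them selected a pair in the row or column of $p$. Hence $t\le2(n-1+KH)$. An iteration takes two rounds, so
$$\tau\le4n+256\,H(3L+X).$$
As in Appendix A.2, the answer is correct when $X=0$. Termination and both cost bounds now follow from (4), (5), and $256(3L+\delta)\le800L$. □
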